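# What Overlap Buys in Locally Low-Rank Denoising: An Oracle Inequality for Every Iterate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider locally low-rank (LLR) denoising of an image series with $n$ pixels and $m$ frames in Gaussian noise, using the sum of nuclear norms over all $B\times B$ windows of a periodic grid. One-pass block thresholding estimates every signal direction afresh in every window. We show that the overlapping problem instead pools information across windows. After a refitting step, the $t$-th iterate of accelerated dual projected gradient descent is close to an oracle that knows the local subspaces. Up to a chosen pooling radius, the cost of learning these subspaces is divided by $t^2$. The remaining error is charged only to directions that are weak or that change from place to place. Pooled directions must exceed the noise level of a window by a factor that depends on their dynamic range and, logarithmically, on the radius. For well-conditioned signals of this strength with $m\ge B^2+\log n$, the bound is optimal up to a logarithm among all estimators with the same receptive field, and the refitted minimizer is minimax up to a logarithm. We also show that the gain is lost without refitting, and that spectral shrinkage on non-overlapping blocks of any size cannot match the oracle bound.**

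## I. Introduction

Many denoising methods for image series assume that small spatial patches have low rank [1]–[4]. One observes
$$Z=X^*+W\in\mathbb R^{n\times m},$$
where rows are pixels, columns are frames or channels, and $W$ has independent $N(0,\nu^2)$ entries. We take the pixels to form the periodic grid $\mathbb Z_N^2$, so that $n=N^2$. For a set $A$ of pixels, $X_A$ denotes the corresponding rows of $X$. With $G$ ranging over all $n$ windows of size $B\times B$, and $b=B^2$, the LLR denoising problem is
$$\min_X\ F(X)=\tfrac12\|Z-X\|_F^2+\tau f(X),\qquad f(X)=\frac1b\sum_G\|X_G\|_*. \tag{1}$$

Gu, Trzasko and Banerjee [1] solve (1), written with $\lambda=\tau/b$, by dual projected gradient descent (D-PGD). They prove geometric convergence under a strict complementarity condition. A much cheaper method is block singular value thresholding (B-SVT) [3], which thresholds each window once and averages the results. In fact, B-SVT is exactly the first iterate of D-PGD. This leaves a basic question open: do the later iterations recover anything more about $X^*$, and how many of them are needed?

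To see what is at stake, suppose that every window has rank $r$. If the local row spaces were known, projecting onto them would give a squared error of $\nu^2r$ per pixel. Learning them inside each window adds a term of order $\nu^2rm/b$. This term dominates when windows are small and series are long. The cine experiments in [1], for example, use $b=25$ with 19 frames of 8 channels.

In this paper, we show that overlap removes this term. We refit each iterate by undoing the shrinkage along its leading singular vectors. For strong, well-conditioned signals of local rank $r$, with $m\ge b+\log n$ and a suitable $\tau$, the mean squared distance to the oracle after $2\le t\le N/B$ accelerated iterations is at most of order
$$\nu^2m\log(2t)\left(\frac{rn}{(tB)^2}+\Delta\right).$$
Here $\Delta$ counts changes in the local subspaces. For a piecewise low-rank image it scales with the length of the region boundaries, not with the area. We prove a matching lower bound, up to the logarithm, for every estimator that looks only $O(tB)$ pixels away. The general upper bound allows the local rank to vary, and does not require strict complementarity.

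The reason for the gain is that a window containing two patches with different row spaces acquires extra singular values. The penalty $f$ therefore controls the total variation of the field of fitted subspaces, although (1) is convex and contains no subspace variable.

Earlier risk analyses treat spectral shrinkage of one matrix [5], its localized and nonconvex variants [6], [7], or unbiased risk estimation for B-SVT [3]. The general theory of proximal denoising [8] concerns the minimizer itself, whose shrinkage bias hides the effect studied here (Section IV). That obstruction is related to the negative results for sums of norms in [9]. To our knowledge, no earlier result shows that (1) pools information beyond a window.

We borrow several ideas. Controlling noise through the pseudoinverse of a graph Laplacian comes from total variation denoising [10], [11]. Refitting is a standard remedy for shrinkage [12], and comparison with a restricted minimizer is familiar from the Lasso [13]. For linear averaging on networks, the ability of acceleration to reach the limit set by locality appears in [14].

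Section II defines the estimator and proves the oracle inequality. Section III proves optimality. Section IV examines two simpler estimators, Section V treats two signal models, and Section VI concludes.

## II. Refitted D-PGD for LLR Denoising

We write $\|\cdot\|$ for the spectral norm of a matrix, $\sigma_i(\cdot)$ for its singular values in decreasing order, and $P^\perp=I-P$ for an orthogonal projector $P$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Assume $B\ge2$ and $N\ge2B$. Put $h=\lfloor(B+1)/3\rfloor$, so that $B/4\le h\le B/2$, and assume that $K=N/h$ is an integer. We partition the grid into $K^2$ *cells* $Q$ of size $h\times h$. We write $Q\sim Q'$ for cells that share a side. The set $Q^+$ is the union of the at most 81 cells within four cells of $Q$ in each coordinate.

### A. The Estimator

Write $\sum'_G=\frac1b\sum_G$. Dual variables are families $Y=(Y_G)$ of $b\times m$ matrices, with inner product $\sum'_G\langle Y_G,Y'_G\rangle$ and associated norm $|Y|$. Each pixel lies in $b$ windows, so $\mathcal AX=(X_G)_G$ is an isometry. Call $Y$ *feasible* if $\|Y_G\|\le\tau$ for all $G$. The dual of (1) minimizes
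$$\phi(Y)=\tfrac12\|X(Y)\|_F^2,\qquad X(Y)=Z-\mathcal A^*Y,$$
over feasible $Y$. The projection $\Pi$ onto the feasible set clips singular values at $\tau$. In this scaling, D-PGD starts from $Y^0=\tilde Y^0=0$ and sets
$$Y^{t+1}=\Pi\big(\tilde Y^t+\mathcal AX(\tilde Y^t)\big),\qquad \tilde Y^t=Y^t+\beta_t(Y^t-Y^{t-1}).$$

The plain method has $\beta_t=0$. The accelerated method starts the momentum of [15] after the first step. That is, $\beta_1=0$ and $\beta_t=(\theta_t-1)/\theta_{t+1}$ for $t\ge2$, where $\theta_2=1$ and $\theta_{t+1}=(1+\sqrt{1+4\theta_t^2})/2$.

Let $X^t=X(Y^t)$. Then $X^1=\mathcal A^*(\mathcal AZ-\Pi\mathcal AZ)$ is B-SVT. We let $Y^\infty$ be any dual minimizer, so that $X^\infty$ solves (1).

For each cell, let $\hat P_Q$ project onto the right singular vectors of $X^t_Q$ whose singular values exceed $\tau$. The *refitted iterate* is
$$\hat X^t_Q=X^t_Q+(Z_Q-X^t_Q)\hat P_Q. \tag{2}$$
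Refitting takes one small SVD per cell and has no additional tuning parameter.

### B. An Oracle Inequality

Fix a level $s>0$, used only in the analysis. For a pixel set $A$, let $r_A$ be the number of singular values of $X^*_A$ that are at least $s$. Let $P_A$ project onto the corresponding right singular vectors, which we call *strong directions*. Define
$$R=\sum_Qr_Q,\qquad \delta_Q=\sum_{i>r_Q}\min\Big\{1,\frac{\sigma_i(X^*_{Q^+})}{\tau}\Big\},\qquad \Delta=\sum_Q\delta_Q.$$
Thus $\delta_Q$ counts the directions present near $Q$ beyond the strong directions of $Q$ itself. Directions below $\tau$ count fractionally.

Our benchmark is the oracle
$$X^{\rm or}_Q=X^*_Q+W_QP_Q,$$
which removes all noise outside the strong directions. Its mean squared error is $\nu^2h^2R$. This equals $\nu^2rn$ when every $r_Q=r$.

*Theorem 1:* There is an absolute constant $C_0$ with the following property. Let $X^*$ be any matrix, let $\kappa\ge1$ satisfy $\max_Q\|X^*_Q\|\le\kappa s$, and let $1\le\ell\le K$ be an integer. Suppose that
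$$C_0\,\kappa\,\nu\sqrt{(m+b+\log n)\log(2\ell)}\ \le\ \tau\ \le\ s/10. \tag{3}$$
Then, with probability at least $1-n^{-2}$, the accelerated method satisfies, for all $2\le t\le\infty$,
$$\|\hat X^t-X^{\rm or}\|_F^2\le C\tau^2\left(\frac{R}{\min\{t,\ell\}^2}+\Delta\right). \tag{4}$$
The same bound holds for $\sum_Q\|(X^t-X^*)_QP_Q^\perp\|_F^2$. For the plain method, both bounds hold with $\sqrt t$ in place of $t$ on the right.

### C. Proof of Theorem 1

We use three counting facts, which follow from $B/4\le h\le(B+1)/3$.

- A window contains a cell and meets at most 25 cells. If it meets $Q$, all cells that it meets lie in $Q^+$.
- A window or a cell meets at most $4b$ windows.
- Two adjacent cells lie together in $(B-h+1)(B-2h+1)\ge2b/9$ windows.

The second fact gives
$$\|(\mathcal A^*Y)_G\|\le4\tau\quad\text{for every feasible }Y\text{ and every }G. \tag{5}$$

The iterates have a large shrinkage bias, so we compare them with a matrix that shares this bias. Let
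$$\mathcal S=\{X:(X-X^*)_QP_Q^\perp=0\text{ for all }Q\},\qquad X^\circ=\operatorname*{argmin}_{X\in\mathcal S}F(X).$$

For a pixel set $A$, let $P_A^+$ project onto the right singular vectors of $X^*_A$ with singular values above $\tau$, and let $k_A$ be its rank. Note that $P_A\preceq P_A^+$. For a window, put $\delta_G=\sum_{Q\cap G\ne\emptyset}\delta_Q$, so that $\sum'_G\delta_G\le4\Delta$.

*Lemma 2:* If $A$ is a cell or a window, then
$$(k_A-r_A)+\tau^{-1}\|X^*_A(I-P_A^+)\|_*\le\delta_A. \tag{6}$$
Moreover, $\sum'_Gk_G\le R+\Delta$, and $\|P_Q-P_G\|_*\le4\delta_G$ whenever $Q$ meets $G$.

*Proof:* The left side of (6) equals $\sum_{i>r_A}\min\{1,\sigma_i(X^*_A)/\tau\}$. Adding rows cannot decrease a singular value. If $Q_0\subseteq A$ is a cell, then $r_{Q_0}\le r_A$ and $A\subseteq Q_0^+$, which proves (6). In the same way $k_G\le r_{Q_0}+\delta_{Q_0}$ for a cell $Q_0\subseteq G$. A cell lies in at most $b$ windows, so the second claim follows.

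For the last claim, let $A\subseteq A'$. Since $P_A=(X^*_AP_A)^\dagger X^*_A$,
$$\sigma_i(P_AP_{A'}^\perp)\le\sigma_{r_{A'}+i}(X^*_{A'})/s\le1.$$
The decomposition of two subspaces by principal angles gives
$$\|P_A-P_{A'}\|_*=r_{A'}-r_A+2\|P_AP_{A'}^\perp\|_*\le2\sum_{i>r_A}\min\{1,\sigma_i(X^*_{A'})/\tau\}.$$
Take $A'$ to be the union of the cells meeting $G$. The right side is at most $2\delta_Q$ for $A=Q$, and at most $2\delta_{Q_0}$ for $A=G$. The triangle inequality finishes the proof. ∎

We next show that the noise has little correlation with slowly varying changes of the subspaces. For $m\times m$ matrices $M=(M_Q)$, write
$$\mathrm{TV}(M)=\sum_{Q\sim Q'}\|M_Q-M_{Q'}\|_*.$$
We use the standard net bound [16, Sec. 4.4]. If $\Xi$ is a random $p\times q$ matrix and $u^T\Xi v$ is centered sub-Gaussian with variance proxy $\omega^2$ for all unit vectors $u,v$, then
$$\|\Xi\|\le C\omega\sqrt{p+q+\log n}\quad\text{with probability at least }1-n^{-5}. \tag{7}$$

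*Lemma 3:* Fix $0<\epsilon\le1/4$. If $C_0$ is large enough in terms of $\epsilon$, then with probability at least $1-n^{-2}$ we have $\|W_G\|\le\epsilon\tau/\kappa$ for all $G$, and, for all $M$,
$$\sum_Q\langle W_QP_Q^\perp,X^\circ_QM_Q\rangle\le\epsilon\tau s\Big(\mathrm{TV}(M)+\frac1\ell\sum_Q\|M_Q\|_*\Big). \tag{8}$$

*Proof:* The bound on $W_G$ follows from (3) and (7). Optimality of $X^\circ$ on $\mathcal S$ gives a feasible $Y^\circ$ with
$$(X^\circ-X^*)_Q=(W-\mathcal A^*Y^\circ)_QP_Q.$$
By (5), the bound on $W_G$ therefore implies $\max_Q\|X^\circ_Q\|\le2\kappa s$.

The matrix $X^\circ$ depends on the noise only through the matrices $W_QP_Q$. Condition on these, and suppose $\max_Q\|X^\circ_Q\|\le2\kappa s$. The matrices $\Xi_Q=(X^\circ_Q)^TW_QP_Q^\perp$ are then independent centered Gaussians. For fixed weights $w$, (7) gives
$$\Big\|\sum_Qw(Q)\Xi_Q\Big\|\le C\kappa s\nu\|w\|_2\sqrt{m+\log n}. \tag{9}$$

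Partition the $K\times K$ array of cells into rectangles with side lengths in $[\ell,2\ell]$. Fix a rectangle $\mathcal B$, and let $\Lambda$ be the Laplacian of its nonperiodic grid graph. For an edge $e=(Q',Q'')$, put $w_e=\Lambda^\dagger(\mathbf 1_{Q'}-\mathbf 1_{Q''})$. If $\bar M$ is the mean of $M$ on $\mathcal B$, the identity $M-\bar M=\Lambda^\dagger\Lambda M$ gives
$$\sum_{Q\in\mathcal B}\langle\Xi_Q,M_Q\rangle=\Big\langle\sum_{Q\in\mathcal B}\Xi_Q,\bar M\Big\rangle+\sum_{e=(Q',Q'')}\Big\langle\sum_{Q\in\mathcal B}w_e(Q)\Xi_Q,\ M_{Q'}-M_{Q''}\Big\rangle. \tag{10}$$

The normalized eigenvectors of $\Lambda$ are products of cosines, indexed by pairs $(j,k)$ with $0\le j,k<2\ell$. The corresponding eigenvalue is at least $(j^2+k^2)/\ell^2$. The eigenvector changes by at most $2\pi\max\{j,k\}/\ell^2$ along an edge. Hence, as in [10],
$$\|w_e\|_2^2\le\sum_{(j,k)\ne(0,0)}\frac{4\pi^2}{j^2+k^2}\le C\log(2\ell).$$

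Apply (9) to each $w_e$ and to the indicator of each rectangle. By (3), the first term of (10) is at most
$$\epsilon\tau s\sqrt{|\mathcal B|}\,\|\bar M\|_*\le\frac{\epsilon\tau s}{\ell}\sum_{Q\in\mathcal B}\|M_Q\|_*.$$
Each edge term is at most $\epsilon\tau s\|M_{Q'}-M_{Q''}\|_*$. Summing over rectangles proves (8). We used (7) at most $4n$ times. ∎

From now on we work on the event of Lemma 3. Let
$$\mathcal K=\{Y\text{ feasible}:\ \|Y_G-W_G\|_F^2\le16\tau^2k_G\text{ for all }G\}.$$
This set is compact, convex and contains $\mathcal AW$. The next lemma is the main step. It shows that dual points in $\mathcal K$ already certify that $X^\circ$ is nearly optimal for (1).

*Lemma 4:* Let $\epsilon$ be a sufficiently small absolute constant. If $\|(X-X^*)_G\|\le5\tau$ for all $G$, then some $Y\in\mathcal K$ satisfies
$$\tfrac12\|Z-X\|_F^2+\langle\mathcal AX,Y\rangle\ge F(X^\circ)-C\tau^2(R/\ell^2+\Delta).$$

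*Proof:* Put $D=X-X^*$, $H_Q=D_QP_Q^\perp$ and $\tilde X=X-H$. Then $\tilde X\in\mathcal S$. Within a window $G$, we write $T\approx T'$ if $\|T-T'\|_*\le C\tau\delta_G$. No constant $C$ in this proof depends on $\epsilon$.

*Step 1: local tilts.* For a cell or window $A$, let $S_A=X_AP_A$. It has rank $r_A$, and its nonzero singular values are at least $s-5\tau\ge s/2$. Define
$$M_A=S_A^\dagger D_AP_A^\perp.$$
This matrix measures the tilt of the fitted subspace away from the true one. It satisfies $M_A=P_AM_AP_A^\perp$ and $\|M_A\|\le10\tau/s$. For a cell, it also satisfies $\|M_Q\|_F\le2\|H_Q\|_F/s$.

Let $L_G$ project onto the column space of $S_G$, and define the residual
$$J_G=D_GP_G^\perp-X_GM_G=(I-L_G)D_GP_G^\perp.$$
Let $j_G$ be the sum of its $r_G$ largest singular values, and let $\mathcal J=\sum'_Gj_G$. By Lemma 2,
$$H_G\approx D_GP_G^\perp=X_GM_G+J_G. \tag{11}$$

*Step 2: the residuals control the variation of the tilts.* Let $Q\subseteq G$. We have
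$$\|P_Q^\perp M_G\|_*=\|(P_G-P_Q)M_G\|_*\le40\tau\delta_G/s.$$
Also $\|X_QP_Q^\perp\|\le s+5\tau\le2s$, so $X_QM_G\approx S_QM_G$. Restricting (11) to $Q$ gives
$$H_Q\approx S_QM_G+(J_G)_Q.$$
Multiply by $S_Q^\dagger$, which has norm at most $2/s$ and rank $r_Q\le r_G$. Since $S_Q^\dagger H_Q=M_Q$ and $S_Q^\dagger S_QM_G=M_G-P_Q^\perp M_G$, we obtain
$$s\|M_Q-M_G\|_*\le2j_G+C\tau\delta_G. \tag{12}$$

For each pair of adjacent cells, apply (12) to both and average over the at least $2b/9$ windows containing the pair. A window contains a bounded number of such pairs. Summing over pairs gives
$$s\,\mathrm{TV}(M)\le C(\mathcal J+\tau\Delta). \tag{13}$$
Any cell meeting $G$ can be joined to a cell inside $G$ by a path of cells meeting $G$. Thus (12) and (13) also give
$$s\sum\nolimits'_G\ \sum_{Q\cap G\ne\emptyset}\|M_Q-M_G\|_*\le C(\mathcal J+\tau\Delta). \tag{14}$$

*Step 3: the noise term.* Let $\mathcal N=\sum'_G\langle W_G,X_GM_G\rangle$. On each intersection $Q\cap G$, replace $M_G$ by $M_Q$. We have $\|W_G\|\le\epsilon\tau/\kappa$ and $\|X_Q\|\le2\kappa s$, so (14) yields
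$$\mathcal N\le\sum_Q\langle W_Q,X_QM_Q\rangle+C\epsilon\tau(\mathcal J+\tau\Delta).$$
Since $H_QP_Q=0$, we can write
$$X_QM_Q=X^\circ_QM_Q+(\tilde X-X^\circ)_QM_Q.$$
For the first part, use $M_Q=M_QP_Q^\perp$ together with (8), (13) and
$$\sum_Q\|M_Q\|_*\le\sum_Q\sqrt{r_Q}\,\|M_Q\|_F\le2\sqrt R\,\|H\|_F/s.$$
The second part contributes at most $\epsilon\tau\|(\tilde X-X^\circ)_Q\|_F\|M_Q\|_F$ per cell. Therefore
$$\mathcal N\le C\epsilon\tau(\mathcal J+\tau\Delta)+\frac{2\epsilon\tau\sqrt R}{\ell}\|H\|_F+\epsilon\|\tilde X-X^\circ\|_F\|H\|_F. \tag{15}$$

*Step 4: the dual point.* Write a compact SVD $X_GP_G^+=U\Sigma V^T$, and put $E_G=UV^T$ and $L_G^+=UU^T$. Using the leading singular vectors of $J_G$, choose $\Gamma_G$ of rank at most $r_G$ with $\|\Gamma_G\|\le\tau/2$ and $\langle\Gamma_G,J_G\rangle=\tau j_G/2$. Set
$$Y_G=\tau E_G+(I-L_G^+)(W_G+\Gamma_G)(I-P_G^+).$$
The two summands have orthogonal row spaces and orthogonal column spaces, so $\|Y_G\|\le\tau$. The difference $Y_G-W_G$ has rank at most $4k_G$ and norm at most $2\tau$. Hence $Y\in\mathcal K$.

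The projectors $L_G^+-L_G$ and $P_G^+-P_G$ have rank at most $k_G-r_G$. By (6) and (11),
$$(I-L_G^+)X_G(I-P_G^+)\approx J_G,$$
$$\tilde X_G-X_GP_G^+=X^*_G(I-P_G^+)-D_G(P_G^+-P_G)+(D_GP_G^\perp-H_G)\approx0.$$
Since $\langle X_G,E_G\rangle=\|X_GP_G^+\|_*$, these relations imply
$$\langle X_G,Y_G\rangle\ge\tau\|\tilde X_G\|_*+\langle W_G,J_G\rangle+\tau j_G/2-C\tau^2\delta_G.$$
Substitute $J_G\approx H_G-X_GM_G$ and sum over windows:
$$\langle\mathcal AX,Y\rangle\ge\tau f(\tilde X)+\langle W,H\rangle-\mathcal N+\tau\mathcal J/2-C\tau^2\Delta. \tag{16}$$

*Step 5: combining the bounds.* Because $(Z-\tilde X)_QP_Q^\perp=W_QP_Q^\perp$,
$$\tfrac12\|Z-X\|_F^2=\tfrac12\|Z-\tilde X\|_F^2-\langle W,H\rangle+\tfrac12\|H\|_F^2.$$
Strong convexity on $\mathcal S$ gives $F(\tilde X)\ge F(X^\circ)+\frac12\|\tilde X-X^\circ\|_F^2$. By (16), the left side in the lemma is therefore at least
$$F(X^\circ)+\tfrac12\|\tilde X-X^\circ\|_F^2+\tfrac12\|H\|_F^2+\tau\mathcal J/2-\mathcal N-C\tau^2\Delta.$$
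Choose $\epsilon\le1/4$ so that $C\epsilon\le1/2$ in (15). Then $\tau\mathcal J/2$ absorbs the $\mathcal J$ term of (15). The two squares absorb the last two terms of (15), at a cost of at most $\tau^2R/\ell^2$. ∎

It remains to show that the algorithm quickly competes with every point of $\mathcal K$.

*Lemma 5:* For $Y\in\mathcal K$ and $2\le t\le\infty$, the accelerated method satisfies
$$\phi(Y^t)-\phi(Y)\le C\tau^2(R+\Delta)/t^2.$$
For the plain method, the denominator is $t$.

*Proof:* The case $t=\infty$ is immediate. The function $\phi$ is convex and 1-smooth. By [15, Lemma 2.3], every feasible $V$ satisfies
$$2\phi(Y^{t+1})+|Y^{t+1}-V|^2\le2\phi(V)+|\tilde Y^t-V|^2. \tag{17}$$
Take $V=(1-1/\theta_{t+1})Y^t+Y/\theta_{t+1}$. Convexity and $\theta_{t+1}^2-\theta_{t+1}=\theta_t^2$ show that
$$2\theta_t^2\big(\phi(Y^t)-\phi(Y)\big)+|\theta_tY^t-(\theta_t-1)Y^{t-1}-Y|^2$$
is nonincreasing for $t\ge2$. By (17), its value at $t=2$ is at most $|Y^1-Y|^2$. Since $\theta_t\ge t/2$,
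$$\phi(Y^t)-\phi(Y)\le2|Y^1-Y|^2/t^2.$$
For the plain method $\phi(Y^t)$ is nonincreasing, and summing (17) with $V=Y$ gives the bound $|Y^1-Y|^2/(2(t-1))$.

We now bound $|Y^1-Y|$. Let $T=W_G+X^*_GP_G^+$. This matrix has at most $k_G$ singular values above $\tau$. Thus $\Pi T-W_G$ has rank at most $2k_G$ and norm at most $2\tau$. Since $\Pi$ is nonexpansive, (6) gives
$$\|Y^1_G-\Pi T\|_F^2\le\|X^*_G(I-P_G^+)\|_F^2\le\tau^2\delta_G.$$
The definition of $\mathcal K$ and Lemma 2 now give $|Y^1-Y|^2\le C\tau^2(R+\Delta)$. ∎

*Completion of the proof.* Let $Y^\flat$ minimize $\phi$ over $\mathcal K$, and let $X^\flat=X(Y^\flat)$. By optimality, $Y^\flat$ maximizes $\langle\mathcal AX^\flat,\cdot\rangle$ over $\mathcal K$. By (5), Lemma 4 applies to $X^\flat$. Hence
$$\tfrac12\|Z\|_F^2-\phi(Y^\flat)=\tfrac12\|Z-X^\flat\|_F^2+\langle\mathcal AX^\flat,Y^\flat\rangle\ge F(X^\circ)-C\tau^2(R/\ell^2+\Delta).$$
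On the other hand, expanding the squares gives
$$F(X^\circ)-\tfrac12\|Z\|_F^2+\phi(Y^t)=\tfrac12\|X^t-X^\circ\|_F^2+\big[\tau f(X^\circ)-\langle\mathcal AX^\circ,Y^t\rangle\big].$$
The bracket is nonnegative because $Y^t$ is feasible. Combining these two relations with Lemma 5,
$$\|X^t-X^\circ\|_F^2\le C\tau^2\big(R/\min\{t,\ell\}^2+\Delta\big). \tag{18}$$
Put $H^t_Q=(X^t-X^*)_QP_Q^\perp$. This equals $(X^t-X^\circ)_QP_Q^\perp$, so (18) proves the second assertion of the theorem.

For the refitted iterate, (2) gives
$$\hat X^t_Q-X^{\rm or}_Q=H^t_Q+(Z-X^t)_Q(\hat P_Q-P_Q),$$
and $\|(Z-X^t)_Q\|\le4\tau$ by (5). The first $r_Q$ singular values of $X^t_Q$ are at least $s/2>\tau$, so $\operatorname{rank}\hat P_Q\ge r_Q$. Consequently $\|\hat P_Q-P_Q\|_F^2\le2\|\hat P_QP_Q^\perp\|_F^2$. Finally, $\tau^2\hat P_Q\preceq(X^t_Q)^TX^t_Q$ and (6) imply
$$\|\hat P_QP_Q^\perp\|_F^2\le k_Q-r_Q+\tau^{-2}\|X^t_Q(I-P_Q^+)\|_F^2\le2\delta_Q+2\tau^{-2}\|H^t_Q\|_F^2.$$
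Summing over cells proves (4). The plain method differs only in the use of Lemma 5. ∎

## III. Optimality of the Accelerated Updates

Call an estimator *$\rho$-local* if its output at each pixel depends only on rows of $Z$ within distance $\rho$ in each coordinate. B-SVT is $B$-local, and every estimator is $N$-local. Each D-PGD iteration increases the radius by less than $B$, so $\hat X^t$ is $2tB$-local.

For $1\le r\le h^2$, let $\mathcal C(r,\Delta_0)$ consist of the matrices with $\Delta\le\Delta_0$ in which every cell has rank $r$ and nonzero singular values in $[s,2s]$. On this class $R=rn/h^2$, and we may take $\kappa=2$.

### A. A Lower Bound for Local Estimators

*Theorem 6:* Let $m\ge b+\log n$, $\tau\ge C_0\nu\sqrt m$ and $s\ge10\tau$, with $C_0$ sufficiently large. Let $h\le\rho\le N$ and $0\le\Delta_0\le rn/h^2$. Every $\rho$-local estimator $\hat X$ satisfies
$$\sup_{\mathcal C(r,\Delta_0)}\mathbb E\|\hat X-X^{\rm or}\|_F^2\ge c\nu^2m\Big(\frac{rn}{\rho^2}+\Delta_0\Big),$$
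$$\sup_{\mathcal C(r,\Delta_0)}\mathbb E\|\hat X-X^*\|_F^2\ge c\nu^2\Big(rn+\frac{mrn}{\rho^2}+m\Delta_0\Big).$$

*Proof:* We use Assouad's method [17]. Fix an $h^2\times r$ matrix $A_0$ with orthonormal columns. The estimate on one cell depends on at most $k=(2\lceil\rho/h\rceil+1)^2\le25\rho^2/h^2$ cells. Consider three priors, built from independent uniform signs.

1. Every cell equals $A_0[\,sI_r\ \ \Theta\,]$, with one common $\Theta\in\{\pm\nu/\sqrt k\}^{r\times(m-r)}$.
2. Cell $Q$ equals $A_0[\,sI_r\ \ \Theta_Q\,]$. Here $\Theta_Q\in\{\pm\nu\}^{r\times(m-r)}$ in $\lfloor\Delta_0/r\rfloor$ fixed cells, and $\Theta_Q=0$ elsewhere.
3. Cell $Q$ equals $[\,\frac32sA_0+\Theta_Q\ \ 0\,]$, with $\Theta_Q\in\{\pm\nu\}^{h^2\times r}$.

By (7), all the sign matrices have norm at most $s/2$ with probability at least $0.95$. On this event $X^*\in\mathcal C(r,\Delta_0)$. Indeed, priors 1 and 3 have global rank $r$, so $\Delta=0$. For prior 2,
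$$\Delta\le\frac{81}{\tau}\sum_Q\|\Theta_Q\|_*\le\frac{81\,\nu\sqrt m}{\tau}\Delta_0\le\Delta_0.$$

Consider one sign appearing in a cell $Q$, and condition on all other signs. The two possible means of the data seen by $\hat X_Q$ are at distance at most $2\nu$. Any test of this sign therefore errs with probability at least $\mathbb P(N(0,1)>1)>0.15$. With probability at least $0.1$, it errs and $X^*$ belongs to the class.

For priors 1 and 2, use the signs of the last $m-r$ columns of $A_0^T\hat X_Q$ as tests. Let $P_0$ project onto the first $r$ coordinates, and let $\eta$ be the amplitude of the signs. Every cell carrying signs satisfies
$$\mathbb E\big[\mathbf 1_{X^*\in\mathcal C}\|(\hat X-X^*)_QP_0^\perp\|_F^2\big]\ge0.1\,\eta^2r(m-r).$$
Since $P_Q=(X_Q^*)^\dagger X_Q^*$, the oracle's error in these columns is
$$\mathbb E\|W_QP_QP_0^\perp\|_F^2\le\frac{\nu^2h^2}{s^2}\,\eta^2r(m-r)\le0.01\,\eta^2r(m-r).$$
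The inequality $\|u-v\|_F^2\ge\frac12\|u\|_F^2-\|v\|_F^2$ shows that both losses are at least $c\eta^2rm$ per such cell. Here we used $r\le h^2\le m/4$.

Summing over cells gives $c\nu^2mrn/\rho^2$ for prior 1. For prior 2 it gives $c\nu^2m\Delta_0$ when $\Delta_0\ge r$. When $\Delta_0<r$, the bound from prior 1 already covers this term. For prior 3, testing with the first $r$ columns of $\hat X_Q$ minus $\frac32sA_0$ gives $c\nu^2rn$ for the second loss. ∎

### B. The Matching Upper Bound

*Corollary 7:* Let $m\ge b+\log n$, $2\le\ell\le K$, $\tau=3C_0\nu\sqrt{m\log(2\ell)}$ and $s\ge10\tau$. For $2\le t\le\infty$, the accelerated method satisfies
$$\sup_{\mathcal C(r,\Delta_0)}\mathbb E\|\hat X^t-X^{\rm or}\|_F^2\le C\nu^2m\log(2\ell)\left(\frac{rn}{(B\min\{t,\ell\})^2}+\Delta_0\right).$$

*Proof:* Condition (3) holds with $\kappa=2$, and $R\le16rn/B^2$. It remains to bound the contribution of the exceptional event. We always have $\|Z-\hat X^t\|_F\le|Y^t|\le\tau\sqrt n$, so the loss is at most $2n\tau^2+2\|W\|_F^2$. By Cauchy–Schwarz, an event of probability $n^{-2}$ contributes at most $C\tau^2\le C\tau^2R/\ell^2$. ∎

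Suppose $\Delta_0\le rn/h^2$. For $2\le t\le\ell$, the estimator $\hat X^t$ is then within a factor $C\log(2\ell)$ of the best $2tB$-local estimator, in both losses. For $\ell=K$, the refitted minimizer is within a factor $C\log(2K)$ of the best of all estimators. No knowledge of $r$ or $\Delta_0$ is used.

These bounds also give an iteration count. Take $\Delta_0=0$. Reaching risk $O(\nu^2rn)$ requires $t\ge c\sqrt{m/b}$, where $c$ depends on the implied constant. Conversely, $t=\ell$ of order $\sqrt{(m/b)\log(2m/b)}$ suffices, provided that this number is at most $K$. This count does not grow with the image size.

## IV. Alternative Estimators for LLR Denoising

Theorem 6 shows that B-SVT has worst-case error at least $c\nu^2mrn/b$, with or without refitting. We now consider two other simplifications: omitting the refit, and replacing overlap by larger blocks.

Throughout this section, $m\ge b+\log n$, $\tau$ is as in Corollary 7 with $\ell=K$, and $s\ge\max\{10\tau,\,2\nu N\sqrt m\}$. On $\mathcal C(1,81)$, that corollary gives
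$$\mathbb E\|\hat X^\infty-X^{\rm or}\|_F^2\le C\nu^2m\log n,\qquad \mathbb E\|\hat X^\infty-X^*\|_F^2\le2\nu^2n+C\nu^2m\log n.$$
Fix a unit vector $a\in\mathbb R^{h^2}$.

### A. The Minimizer Without Refitting

*Proposition 8:* Let $X^*_Q=sae_1^T$ in every cell. For every fixed penalty parameter $\tau'>0$, the minimizer $X$ of (1) satisfies $\mathbb E\|X-X^*\|_F^2\ge c\nu^2mn/b$.

*Proof:* Here $R=n/h^2$ and $\|X^*\|_F=s\sqrt R$. By Chebyshev's inequality and symmetry, with probability at least $1/4$,
$$\langle W,X^*\rangle\le0,\qquad \nu^2nm/2\le\|W\|_F^2\le2\nu^2nm\le s^2R.$$
We show that $D=X-X^*$ satisfies $\|D\|_F\ge c\nu\sqrt{mR}$ on this event.

If $\tau'\le\nu\sqrt m/2$, this follows from $\|W-D\|_F\le\tau'\sqrt n$. It is also immediate if $\|D\|_F\ge s\sqrt R/2$. In the remaining case, $\|X^*_G\|\le5s$ gives
$$f(X)\ge\frac{\langle X,X^*\rangle}{5s}\ge\frac{sR}{10}.$$
Optimality and homogeneity of $f$ give
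$$\tau'f(X)=\langle W-D,X^*+D\rangle\le2s\sqrt R\,\|D\|_F.$$
Hence $\|D\|_F\ge\tau'\sqrt R/20\ge\nu\sqrt{mR}/40$. ∎

### B. Larger Non-Overlapping Blocks

Partition the grid into $\rho\times\rho$ blocks made of cells. Apply to each block a rule $\psi$ satisfying $\psi(OZ)=O\psi(Z)$ for all orthogonal $O$. This includes every form of singular value shrinkage.

*Proposition 9:* For every block size and every such rule,
$$\sup_{\mathcal C(1,81)}\mathbb E\|\hat X-X^{\rm or}\|_F^2\ge c\nu^2\sqrt{mn}.$$

*Proof:* If $\rho^4\le mn$, apply Theorem 6 with $\Delta_0=0$. Otherwise $\rho\ge2h$. Start from the signal of Proposition 8, and add $\alpha ae_2^T$ on one cell. In the block containing this cell, let $y$ be the component of the second column orthogonal to the first. Choose $\alpha\le2\nu\rho$ so that $\|y\|_2^2=\nu^2(\rho^2-1)$. The resulting signal belongs to $\mathcal C(1,81)$.

By equivariance, the mean squared error in the second column is unchanged when $y$ is rotated within the orthogonal complement of the first column. We may therefore average over $y\in\{\pm\nu\}^{\rho^2-1}$, in an orthonormal basis of that complement. Testing signs bounds this error below by $0.15\nu^2(\rho^2-1)$.

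The oracle's error in the second column is at most $\nu^2h^2\alpha^2/s^2\le0.01\nu^2\rho^2$. As in Theorem 6, the mean squared distance to the oracle is at least $c\nu^2\rho^2\ge c\nu^2\sqrt{mn}$. ∎

Proposition 9 concerns distance to the oracle. It does not assert a gap in the order of the total risk, which also contains the term $\nu^2n$.

## V. Application: Spatially Varying Subspaces

**Piecewise low-rank images.** Suppose that the image is divided into regions, such as tissue types, and that $X^*$ has rank at most $r$ on each. Call $Q$ *interior* if $Q^+$ lies in one region. Assume that every interior cell has as many strong directions as the rank of its region. Then $\delta_Q=0$ on interior cells. If each $Q^+$ meets at most $q$ regions, then
$$\Delta\le qr\cdot\#\{\text{non-interior cells}\}.$$
Under (3), the part of (4) that does not decay with $t$ and $\ell$ is therefore paid only along region boundaries.

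**Subspaces of bounded variation.** The iterates also estimate the local subspaces directly, without refitting.

*Corollary 10:* Assume (3), and suppose that every $X^*_Q$ has rank $r$, with nonzero singular values in $[s,\kappa s]$. Let $P^t_Q$ project onto the $r$ leading right singular vectors of the accelerated iterate $X^t_Q$. With probability at least $1-n^{-2}$, for all $2\le t\le\infty$,
$$\sum_Q\|P^t_Q-P_Q\|_F^2\le C\left(\frac{\tau^2}{s^2}\,\frac{R}{\min\{t,\ell\}^2}+\frac{\kappa\tau}{s}\,\mathrm{TV}(P)\right).$$

*Proof:* Since $X^*_{Q^+}P_Q$ has rank at most $r$,
$$\tau\delta_Q\le\|X^*_{Q^+}P_Q^\perp\|_*\le\kappa s\sum_{Q'\subseteq Q^+}\|P_{Q'}-P_Q\|_*.$$
Joining $Q'$ to $Q$ inside $Q^+$ and summing gives $\tau\Delta\le C\kappa s\,\mathrm{TV}(P)$. Next, $\sigma_r(X^t_Q)\ge s/2$ implies
$$\|P^t_Q-P_Q\|_F^2=2\|P^t_QP_Q^\perp\|_F^2\le8s^{-2}\|(X^t-X^*)_QP_Q^\perp\|_F^2.$$
Now apply the second assertion of Theorem 1. ∎

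For $t=\infty$ and $\ell=K$, this bound has the same form as the bound for two-dimensional total variation denoising in [10]. Here the unknown takes values in a Grassmannian, and the estimate comes from the convex problem (1).

## VI. Conclusions

We proved that the overlapping nuclear norm pools information about strong signal directions across windows, and that refitting turns this into a smaller denoising error. For strong, well-conditioned signals with $m\ge b+\log n$, accelerated D-PGD with refitting gathers this information as fast as locality permits, up to a logarithmic factor. The analysis assumes Gaussian noise and sliding windows on a periodic two-dimensional grid. We did not optimize the constants or test the refit numerically. Whether the logarithm and the dependence on $\kappa$ can be reduced remains open.
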